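# A Short Proof of the Hamming Distance Guarantee for Categorical Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** FSketch, due to Bera, Pratap and Verma, compresses categorical vectors with at most $\sigma$ non-zero entries to $4\sigma$ dimensions. Their main theorem says that a Hamming distance $h$ can be recovered from two sketches with error $O(\sqrt{\sigma\ln(2/\delta)})$, except with probability $\delta$. We give a short proof from first principles. Its core is one application of Bernoulli's inequality, which shows that the generating function of the distance between the sketches is at most that of a Poisson variable with the same mean. We use no martingales and cite no concentration theorem. For the same sketch and estimator, the proof gives the smaller error $O(\sqrt{h\ln(2/\delta)})$, and it removes a restriction on $\delta$ for every odd prime modulus.

## 1 Introduction

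A record with $n$ categorical attributes can be stored as a vector in $\{0,1,\ldots,c\}^n$, where $0$ marks a missing value. The labels carry no order, so two records $x,y$ are compared by their Hamming distance $h=HD(x,y)=|\{i:x_i\ne y_i\}|$. We consider records with at most $\sigma$ non-zero entries each, for which $h\le2\sigma$.

Bera, Pratap and Verma [1] compress such records as follows. Fix a prime $p$ and a dimension $d\ge2$. For each $i$, draw a cell $\rho(i)\in\{1,\ldots,d\}$ and a multiplier $r_i\in\mathbb F_p$, all uniformly and independently. The FSketch of $x$ is the vector $\phi(x)\in\mathbb F_p^d$ given by
$$\phi_j(x)=\sum_{i:\,\rho(i)=j}x_ir_i \bmod p .$$
Write $P=1-\frac1p$, $D=1-\frac1d$ and $f=HD(\phi(x),\phi(y))$. Their estimate of $h$ is
$$\hat h=\frac{\ln\left(1-\frac{f}{dP}\right)}{\ln D}\quad\text{if } f<dP,\qquad \hat h=2\sigma\quad\text{otherwise}.$$

**Problem statement:** We want an elementary and complete proof of the two guarantees in [1, Theorem 1]: the sketch separates distinct vectors, and $\hat h$ is close to $h$.

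### 1.1 Challenges in the existing approach

The analysis in [1] first shows that $f$ is concentrated, using McDiarmid's inequality [2]. That inequality in turn rests on a Doob martingale and Hoeffding's lemma. The application also needs a repair. It fixes the multipliers, and so gives concentration about a conditional mean, which need not be $\mathbb E[f]$. Treating the pairs $(\rho(i),r_i)$ as the independent variables corrects this.

The passage from $f$ to $\hat h$ then takes five auxiliary observations and a case split on the sign of $\hat h-h$. For $d=4\sigma$ it gives the error $\frac{32}{P}\sqrt{\sigma\ln(2/\delta)}$, provided that $P\ge4\sqrt{\ln(2/\delta)/\sigma}$ [1, Lemma 8]. The argument is repeated with other constants for close pairs and shorter sketches [1, Lemma 9].

### 1.2 Overview of results

We assume throughout that

> **(A)** no non-zero difference $x_i-y_i$ is divisible by $p$.

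This is automatic when $p>c$, the default choice in the experiments of [1]. The proof of [1, Lemma 3] uses (A) tacitly, and the theorem is false without it (Appendix A).

**Theorem 1.** *Let $x\ne y$ have at most $\sigma$ non-zero entries each, and let $h=HD(x,y)$.*

1. *Each cell $j$ satisfies $\Pr[\phi_j(x)\ne\phi_j(y)]=P(1-D^h)$, which lies between $\left(1-\frac h{2d}\right)\frac{Ph}{d}$ and $\frac{Ph}{d}$. The whole sketches differ with probability at least $P$.*

2. *Let $d\ge2h$, $\delta\in(0,1)$ and $L=\ln\frac2\delta$. If $p=2$, assume also that $d\ge16\sqrt{hL}$. Then, with probability at least $1-\delta$,*
$$|\hat h-h|<\frac8P\sqrt{hL}<\frac{12}{P}\sqrt{\sigma\ln\tfrac2\delta}.$$
*In particular, $d=4\sigma$ meets the requirement $d\ge 2h$ for every pair.*

**Full strength:** Part 1 is the precise form of the probability "$\approx h/d$" in [1, Theorem 1], which refers to a single cell (see [1, Lemma 3]). Part 2 contains both accuracy lemmas of [1], with smaller errors (Corollary 6). For odd $p$ it holds for every $\delta$. For $p=2$ our condition is weaker than that of [1], and some condition is necessary (Appendix A).

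**Elementary tools:** The difference of the two sketches is built by overwriting random cells. One overwrite is handled by Bernoulli's inequality, and Markov's inequality then gives both tails of $f$. Finally, $f$ stays away from the singularity of the estimator, for odd $p$ simply because $f\le h$. One bound on a derivative therefore replaces the five observations, the case split and the repeated argument.

### 1.3 Organisation of the paper

Section 2 credits earlier work. Section 3 contains the whole proof, and Section 4 concludes. Appendix A explains why the hypotheses are needed; the proof does not depend on it.

## 2 Related work

**Sketching algorithms:** The sketch, the estimator and the formula in Lemma 3 are from [1], which contains the only earlier proof of the theorem that we know. Testing for zero by a random linear combination goes back to Freivalds [3]. Kane, Nelson and Woodruff [4] keep such a combination in each hash bucket and estimate the Hamming norm from the number of non-zero buckets. The Odd Sketch of Mitzenmacher, Pagh and Pham [5] is a binary relative with a logarithmic estimator, studied through a Markov chain and Poisson approximation. BinSketch [6], on which the categorical sketch of [7] is built, is analysed much as in [1].

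**Concentration bounds:** The process in Observation 2 is the classical Ehrenfest model with $p$ urns; see [8, Section 4.2]. The inequality in Lemma 4 can also be derived from the theory of negative association for balls and bins, developed by Dubhashi and Ranjan [9]. Our contribution is its direct proof and the short analysis of FSketch that results. Iterating a one-step exponential moment bound with a shrinking parameter is a known method for contracting Markov chains, used for example by Ollivier [10]. Lemma 5 is Chernoff's method [11], in the square-root form that Okamoto [12] used for binomial tails. None of these works is needed to check the proof.

**Table 1: Notation**

| Quantity | Symbol |
|---|---|
| distance between the vectors, and its estimate | $h$, $\hat h$ |
| distance between the sketches, and its mean | $f$, $f^*$ |
| $1-1/p$, $\;1-1/d$, $\;\ln(2/\delta)$ | $P$, $D$, $L$ |

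## 3 Sketching and distance estimation

Besides Markov's inequality and the mean value theorem, we use $1+u\le e^u$ and Bernoulli's inequality: $1-ku\le(1-u)^k$ for real $u<1$ and integers $k\ge0$.

### 3.1 Constructing the difference of two sketches

The number $f$ counts the non-zero cells of $\phi(x)-\phi(y)$.

**Observation 2.** *The vector $\phi(x)-\phi(y)$ is obtained from the zero vector in $h$ independent steps. Each step picks a uniform cell and overwrites it with an independent uniform element of $\mathbb F_p$.*

*Proof.* Go through the $h$ indices $i$ with $x_i\ne y_i$, adding $(x_i-y_i)r_i$ to cell $\rho(i)$. By (A), this term is uniform in $\mathbb F_p$, even given $\rho(i)$ and all earlier steps. Hence so is the new content of the cell. ∎

### 3.2 Hamming distance estimation

**Lemma 3.** *Part 1 of Theorem 1 holds, and $f^*:=\mathbb E[f]=dP(1-D^h)$. Moreover,*
$$f\le h\qquad\text{and}\qquad 0<f^*\le Ph. \tag{1}$$

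*Proof.* A given cell is picked at least once with probability $1-D^h$. The last value written there is then non-zero with probability $P$. This gives the probability for one cell, and summing over the cells gives $f^*$. The bounds on both follow from $1-D^h=\frac1d\sum_{t=0}^{h-1}D^t$ and $1-\frac td\le D^t\le1$.

At most $h$ cells are picked, so $f\le h$. The final step writes a non-zero value with probability $P$, and in that case the sketches differ. ∎

### 3.3 Analysis of the estimator

The next lemma is the main step.

**Lemma 4.** *For every $z>0$, we have $\mathbb E[z^f]\le e^{(z-1)f^*}$.*

*Proof.* Let $f_t$ be the number of non-zero cells after $t$ steps. Put $\mu_t=dP(1-D^t)$, so that $\mu_{t+1}=P+D\mu_t$ and $\mu_h=f^*$. We show by induction on $t$ that
$$\mathbb E[(1+s)^{f_t}]\le e^{s\mu_t}\qquad\text{for all } s>-1.$$
Both sides equal $1$ at $t=0$.

Write $z=1+s$ and condition on $f_t=k$. Erasing the next chosen cell lowers the count by one with probability $k/d$. Independently, writing its new value raises the count by one with probability $P$. By Bernoulli's inequality with $u=\frac{s}{dz}<1$,
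$$\mathbb E[z^{f_{t+1}}\mid f_t=k]=(1+Ps)\,z^k\Big(1-\frac{ks}{dz}\Big)\le e^{Ps}\Big(z-\frac sd\Big)^k=e^{Ps}(1+Ds)^k .$$
Average over $k$ and apply the induction hypothesis at $Ds>-1$. This gives $\mathbb E[z^{f_{t+1}}]\le e^{Ps+Ds\mu_t}=e^{s\mu_{t+1}}$. ∎

**Lemma 5.** *With probability at least $1-\delta$, we have $|f-f^*|<2\sqrt{hL}$.*

*Proof.* For $a>0$, put $z=\sqrt{a/f^*}$. Lemma 4 and $1/z\le e^{1/z-1}$ give
$$\mathbb E[z^{f-a}]\le e^{(z-1)f^*+(1/z-1)a}=e^{-(\sqrt a-\sqrt{f^*})^2}.$$
By Markov's inequality, this bounds $\Pr[f\ge a]$ when $a>f^*$, and $\Pr[f\le a]$ when $a<f^*$.

Take $\sqrt a=\sqrt{f^*}\pm\sqrt L$. The lower choice is needed only if it is positive, since $\sqrt f\ge0$. We obtain $|\sqrt f-\sqrt{f^*}|\le\sqrt L$, except with probability at most $2e^{-L}=\delta$. Now multiply by $\sqrt f+\sqrt{f^*}$, which is less than $2\sqrt h$ by (1). ∎

*Proof of Theorem 1, part 2.* Suppose that the event of Lemma 5 holds. By (1), $f^*\le\frac12dP$. We also have $f\le\frac34dP$:

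- if $p\ge3$, then $f\le h\le\frac d2\le\frac34dP$;
- if $p=2$, then $f<f^*+2\sqrt{hL}\le\frac d4+\frac d8=\frac34dP$.

Thus $\hat h=G(f)$ and $h=G(f^*)$, where $G(u)=\ln\left(1-\frac u{dP}\right)/\ln D$. Since $\ln\frac1D\ge\frac1d$, on the interval $[0,\frac34dP]$ we have
$$0<G'(u)=\frac1{(dP-u)\ln\frac1D}\le\frac4P .$$
The mean value theorem gives $|\hat h-h|\le\frac4P|f-f^*|<\frac8P\sqrt{hL}$. The remaining inequality follows from $h\le2\sigma$. ∎

This completes the proof. We check that it covers both settings of [1, Lemmas 8 and 9], where the errors are $\frac{32}P\sqrt{\sigma L}$ and $\frac8P\sqrt{\sigma L}$ respectively.

**Corollary 6.** *Each of the following bounds holds with probability at least $1-\delta$.*

*(a) If $d=4\sigma$, and either $p$ is odd or $P\ge4\sqrt{L/\sigma}$, then $|\hat h-h|<\frac{12}P\sqrt{\sigma L}$.*

*(b) If $h\le\sqrt\sigma$ and $d\ge16\sqrt{\sigma L}$, then $|\hat h-h|<\frac8P\,\sigma^{1/4}\sqrt L$.*

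*Proof.* We verify the hypotheses of Theorem 1. In (a), $d\ge2h$. If $p=2$, the assumption says $L\le\sigma/64$, so $16\sqrt{hL}\le2\sqrt2\,\sigma<d$. In (b), $L>\ln2$ gives $d>2\sqrt\sigma\ge2h$, and $h\le\sigma$ gives $d\ge16\sqrt{hL}$. ∎

## 4 Conclusion

The guarantee for FSketch comes from one fact: each differing attribute overwrites a random cell of the difference of the sketches. A single overwrite changes the argument of the generating function from $1+s$ to $1+Ds$, at the cost of a factor $e^{Ps}$. Iterating this gives concentration about the exact mean. The resulting error depends on the actual distance of the pair, and the sparsity is needed only to choose a dimension that suits all pairs.

## Appendix A: Necessity of the hypotheses

**Condition (A):** Suppose that $p\le c$. Let $y=0$, and let $x$ have $\sigma$ entries equal to $p$ and all others zero. The two sketches always coincide, so $\hat h=0$ while $h=\sigma$. Both guarantees fail.

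To use a prime $p\le c$ on arbitrary data, one can replace $x_ir_i$ in the sketch by $r_{i,x_i}$, where $r_{i,0}=0$ and the other $r_{i,a}$ are independent and uniform in $\mathbb F_p$. Then $r_{i,x_i}-r_{i,y_i}$ is uniform whenever $x_i\ne y_i$. Observation 2, and hence Theorem 1, holds for this variant without (A).

**The case $p=2$:** Take binary vectors with $h=2\sigma$, and let $d=4\sigma$. Consider the event that every step picks a cell that is currently zero, and writes $1$, except that the last step writes $0$. More than half of the cells are zero before each step, so this event has probability at least $4^{-h}=16^{-\sigma}$. On it, $f=2\sigma-1$. Since $\ln\frac1D\le\frac1{d-1}$,
$$\hat h=\frac{\ln(2\sigma)}{\ln(1/D)}\ge(4\sigma-1)\ln(2\sigma).$$
For $\delta=17^{-\sigma}$, the error is therefore $\Omega(\sigma\ln\sigma)$ with probability greater than $\delta$, whereas $\sqrt{\sigma L}=O(\sigma)$. So for $p=2$ no absolute constant works for all $\delta$.

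With $d=4\sigma$, the truncated estimate $\min(\hat h,2\sigma)$ does satisfy the bound of Theorem 1 for all $\delta$. Truncation never increases the error, because $h\le2\sigma$. In the remaining range $d<16\sqrt{hL}$, the truncated error is at most $2\sigma<8\sqrt{hL}$.
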